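# An elementary proof of the representation theorem for multi-view graph embedding via Bernstein polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given for the representation theorem of Okuno, Hada and Shimodaira (2018). The theorem concerns a continuous positive-definite kernel evaluated at continuous features of data vectors in compact cubes. It states that this similarity is uniformly approximated by inner products of one-hidden-layer networks with ReLU or sigmoid activation, using one network for each view. The original proof invokes Mercer's theorem and the universal approximation theorem, and ours uses neither. In exponential coordinates, the Bernstein polynomial of the similarity is exactly an inner product of networks with exponential activation, so it only remains to replace the exponential function by a staircase. Beyond elementary calculus, we need only the square root of a positive semidefinite matrix and the mean and variance of the binomial distribution.

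## 1. Introduction

In **multi-view data**, such as images and their tags, each object belongs to one of $D$ views. An object of view $d$ is described by a **data vector** $\boldsymbol x\in\mathbb R^{p_d}$. Probabilistic Multi-view Graph Embedding (PMvGE; Okuno et al., 2018) sends it through a neural network to a **feature vector** $f^{(d)}_{\boldsymbol\psi}(\boldsymbol x)\in\mathbb R^K$, and compares any two objects by the inner product of their feature vectors.

Okuno et al. justify this model by showing that it approximates every continuous positive-definite similarity on compact cubes. Their proof has two stages: (i) **Mercer's theorem** expands the kernel in eigenfunctions, and (ii) the **universal approximation theorem (UAT)** turns the eigenfunctions into networks. The work lies inside these two theorems. The first needs the spectral theory of compact operators and a uniform convergence argument. The second is usually proved by functional analysis, Fourier analysis or the Stone–Weierstrass theorem.

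We show that one averaging operation can serve for both stages. This paper contributes the following.

(1) In Section 4, we prove the full theorem without citing any approximation theorem or kernel expansion. The proof covers any number of views, uses one hidden layer, and gives uniform error for ReLU and for all bounded, non-constant, non-decreasing activations.

(2) In Section 5, we show that the same argument attains every feature dimension that truncating the Mercer expansion would give.

## 2. Related works

**Positive-definite similarities:** The argument through Mercer's theorem and the UAT is reviewed and extended to other similarities by Okuno and Shimodaira (2018) and Okuno et al. (2019). Altabaa and Lafferty (2024) follow the same route for their symmetric theorem. The last two papers also give error rates under further assumptions, which we do not pursue.

**Asymmetric similarities:** Wright and Gonzalez (2021) approximate a continuous function of two arguments by the inner product of two different networks, again using the UAT. The asymmetric theorem of Altabaa and Lafferty (2024) is the closest to our first step, since it factorizes a matrix of sampled values. It then selects the factors with two hidden layers of threshold units, and its bound holds almost everywhere.

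**Sources of our ingredients:** Each tool below is classical.

- Binomial averaging is due to Bernstein (1912), and the quadratic error bound is in the style of Korovkin (1953).
- The identity between an averaged kernel and an inner product of means is familiar from kernel mean embeddings (Smola et al., 2007).
- Baldi (1990) uses Bernstein polynomials to prove universal approximation, and Attali and Pagès (1997) give an elementary proof through polynomials for smooth activations.
- Exponentials serve as intermediate functions in Diaconis and Shahshahani (1984) and Ritter (1999).
- Lemma 4.1 is the staircase construction of Hornik et al. (1989), applied to the exponential function.

Our contribution is to combine these tools so that a single Bernstein polynomial supplies both the inner-product structure and the network structure.

## 3. Representation power of PMvGE

### 3.1 Preliminaries

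We use the terminology of Okuno and Shimodaira (2018), in which a **kernel** $g:\mathcal Y^2\to\mathbb R$ is symmetric and continuous by definition. It is **positive definite (PD)** if the matrix $(g(\boldsymbol y_i,\boldsymbol y_j))_{i,j}$ is positive semidefinite for every finite list of points in $\mathcal Y$.

The **activation** $\sigma$ is either ReLU, $\sigma(t)=\max\{t,0\}$, or a **sigmoid**, by which we mean any bounded, non-constant, non-decreasing function on $\mathbb R$. A **network** with $T$ hidden units and $K$ outputs is a map
$$
\boldsymbol x\mapsto \boldsymbol A\,\sigma(\boldsymbol B\boldsymbol x+\boldsymbol c),\qquad
\boldsymbol A\in\mathbb R^{K\times T},\quad \boldsymbol B\in\mathbb R^{T\times p},\quad \boldsymbol c\in\mathbb R^T,
$$
where $\sigma$ acts on each coordinate. Equivalently, it is a sum of $T$ terms $\boldsymbol a\,\sigma(\langle\boldsymbol b,\boldsymbol x\rangle+c)$ with $\boldsymbol a\in\mathbb R^K$.

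We fix $M>0$ and write $\mathcal X_d:=[-M,M]^{p_d}$. All norms are Euclidean.

### 3.2 Inner products of networks approximate PD similarities

The following is Theorem 5.1 of Okuno et al. (2018), which is Theorem 1 of their poster. They take $\mathcal Y=[-M',M']^{K_*}$, but the shape of $\mathcal Y$ plays no role.

**Theorem 3.1.** *Suppose that $g_*$ is a continuous PD kernel on a set $\mathcal Y\subset\mathbb R^{K_*}$, that $f_*^{(d)}:\mathcal X_d\to\mathcal Y$ is continuous for $d=1,\dots,D$, and that $\sigma$ is ReLU or a sigmoid. Given $\varepsilon>0$, for all sufficiently large $K$ and $T$ there are networks $f^{(1)}_{\boldsymbol\psi},\dots,f^{(D)}_{\boldsymbol\psi}$ with $T$ hidden units and $K$ outputs satisfying*
$$
\Big|\,g_*\big(f_*^{(d)}(\boldsymbol x),f_*^{(e)}(\boldsymbol x')\big)-\big\langle f^{(d)}_{\boldsymbol\psi}(\boldsymbol x),f^{(e)}_{\boldsymbol\psi}(\boldsymbol x')\big\rangle\Big|<\varepsilon
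\tag{1}
$$
*for all views $d,e$ and all $(\boldsymbol x,\boldsymbol x')\in\mathcal X_d\times\mathcal X_e$.*

The idea is as follows. On a finite grid, positive definiteness gives exact feature vectors. We round each input at random to the grid and take the expected feature vector. The rounding probabilities are chosen to be polynomials in $\exp(x_1),\dots,\exp(x_{p_d})$, and each monomial in these variables is one hidden unit with exponential activation.

## 4. Proposed proof

### 4.1 A staircase approximates the exponential function

**Lemma 4.1.** *Let $\sigma$ be ReLU or a sigmoid. For each integer $m\ge1$ there is a network $S_m:\mathbb R\to[0,1]$ with $|S_m(t)-\exp(t)|\le 3/m$ for all $t\le0$.*

*Proof.* For ReLU put $\tau(t):=\sigma(t+1)-\sigma(t)$, and for a sigmoid put
$$
\tau(t):=\frac{\sigma(t)-\sigma(-\infty)}{\sigma(\infty)-\sigma(-\infty)}.
$$
In both cases $\tau$ has values in $[0,1]$, with limit $0$ at $-\infty$ and limit $1$ at $\infty$. It is a network, because constants are multiples of $\sigma(0\cdot t+c)$ for any $c$ with $\sigma(c)\ne0$.

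Choose $\lambda>0$ so large that $|\tau(\lambda t)-\mathbb 1(t\ge0)|\le 1/m$ whenever $|t|\ge 1/(2m)$, and define
$$
S_m(t):=\frac1m\sum_{i=1}^m\tau\big(\lambda(t-t_i)\big),\qquad t_i:=\log\frac im .
$$
The points $t_i$ are at least $1/m$ apart, so at most one satisfies $|t-t_i|<1/(2m)$. That summand differs from $\mathbb 1(t\ge t_i)$ by at most $1$, and each other summand differs from its indicator by at most $1/m$. For $t\le0$, therefore, $S_m(t)$ is within $2/m$ of
$$
\frac1m\sum_{i=1}^m\mathbb 1(t\ge t_i)=\frac{\lfloor m\exp(t)\rfloor}{m},
$$
which is within $1/m$ of $\exp(t)$. $\square$

### 4.2 Proof of Theorem 3.1

The change of coordinates
$$
u(\boldsymbol x)_j:=\frac{\exp(x_j-M)-\exp(-2M)}{1-\exp(-2M)}
$$
is a homeomorphism from $\mathcal X_d$ onto $[0,1]^{p_d}$. In these coordinates the target similarities are
$$
h^{(d,e)}(\boldsymbol s,\boldsymbol s'):=g_*\big(f_*^{(d)}(u^{-1}(\boldsymbol s)),\,f_*^{(e)}(u^{-1}(\boldsymbol s'))\big).
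$$
These are finitely many continuous functions on compact cubes. So they are bounded in absolute value by some $H$, and there is $\delta>0$ such that each varies by at most $\varepsilon/3$ between points at distance at most $\delta$. Put $C:=2H/\delta^2$. Considering distances up to $\delta$ and beyond $\delta$ separately gives, for all arguments,
$$
\big|h^{(d,e)}(\boldsymbol z,\boldsymbol z')-h^{(d,e)}(\boldsymbol s,\boldsymbol s')\big|
\le\frac\varepsilon3+C\big(\|\boldsymbol z-\boldsymbol s\|^2+\|\boldsymbol z'-\boldsymbol s'\|^2\big).
\tag{2}
$$
Let $p:=\max_d p_d$, and fix an integer $n\ge1$ with $Cp/(2n)\le\varepsilon/3$.

**Step 1: Factorize on a grid.** Let $\mathcal G_d:=\{0,1/n,\dots,1\}^{p_d}$. Consider the finite matrix indexed by the pairs $(d,\boldsymbol z)$ with $\boldsymbol z\in\mathcal G_d$, whose entries are $h^{(d,e)}(\boldsymbol z,\boldsymbol z')$, and let $K$ be its size. It is positive semidefinite because $g_*$ is PD. The columns $\boldsymbol v^{(d)}(\boldsymbol z)\in\mathbb R^K$ of its symmetric square root satisfy
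$$
\big\langle \boldsymbol v^{(d)}(\boldsymbol z),\boldsymbol v^{(e)}(\boldsymbol z')\big\rangle=h^{(d,e)}(\boldsymbol z,\boldsymbol z')
\qquad(\boldsymbol z\in\mathcal G_d,\ \boldsymbol z'\in\mathcal G_e).
\tag{3}
$$

**Step 2: Average.** For $\boldsymbol s\in[0,1]^{p_d}$, let $\boldsymbol Z\in\mathcal G_d$ have independent coordinates with $nZ_j\sim\mathrm{Binomial}(n,s_j)$. Then
$$
\mathbb E\|\boldsymbol Z-\boldsymbol s\|^2=\sum_j \frac{s_j(1-s_j)}n\le \frac p{4n}.
$$
Define the vector-valued Bernstein polynomial
$$
P^{(d)}(\boldsymbol s):=\mathbb E\,\boldsymbol v^{(d)}(\boldsymbol Z)
=\sum_{\boldsymbol k\in\{0,\dots,n\}^{p_d}}\boldsymbol v^{(d)}(\boldsymbol k/n)\prod_{j=1}^{p_d}\binom n{k_j}s_j^{k_j}(1-s_j)^{n-k_j}.
$$
Draw $\boldsymbol Z'\in\mathcal G_e$ from $\boldsymbol s'\in[0,1]^{p_e}$ in the same way, independently of $\boldsymbol Z$ (also when $d=e$ and $\boldsymbol s=\boldsymbol s'$). Independence and (3) give
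$$
\big\langle P^{(d)}(\boldsymbol s),P^{(e)}(\boldsymbol s')\big\rangle=\mathbb E\,h^{(d,e)}(\boldsymbol Z,\boldsymbol Z').
\tag{4}
$$
Taking expectations in (2), we obtain
$$
\Big|\big\langle P^{(d)}(\boldsymbol s),P^{(e)}(\boldsymbol s')\big\rangle-h^{(d,e)}(\boldsymbol s,\boldsymbol s')\Big|
\le\frac\varepsilon3+\frac{Cp}{2n}\le\frac{2\varepsilon}3 .
\tag{5}
$$

**Step 3: Read off the networks.** The function $P^{(d)}(u(\boldsymbol x))$ is a polynomial in the variables $\exp(x_j-M)$. Thus it is a finite sum
$$
P^{(d)}(u(\boldsymbol x))=\sum_{\boldsymbol k}\boldsymbol a^{(d)}_{\boldsymbol k}\exp(\ell_{\boldsymbol k}(\boldsymbol x)),
\qquad \ell_{\boldsymbol k}(\boldsymbol x):=\sum_j k_j(x_j-M),
$$
with $\boldsymbol a^{(d)}_{\boldsymbol k}\in\mathbb R^K$ and integers $k_j\ge0$. Define
$$
f^{(d)}_{\boldsymbol\psi}(\boldsymbol x):=\sum_{\boldsymbol k}\boldsymbol a^{(d)}_{\boldsymbol k}\,S_m(\ell_{\boldsymbol k}(\boldsymbol x)),
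$$
which is a network because each $\ell_{\boldsymbol k}$ is affine.

Put $R:=\max_d\sum_{\boldsymbol k}\|\boldsymbol a^{(d)}_{\boldsymbol k}\|$, which does not depend on $m$. On $\mathcal X_d$ we have $\ell_{\boldsymbol k}\le0$. By Lemma 4.1, the vectors $P^{(d)}(u(\boldsymbol x))$ and $f^{(d)}_{\boldsymbol\psi}(\boldsymbol x)$ have norm at most $R$ and lie within $3R/m$ of each other.

Take $\boldsymbol s=u(\boldsymbol x)$ and $\boldsymbol s'=u(\boldsymbol x')$ in (5). Replacing the two polynomials by the networks changes the inner product by at most $6R^2/m$, so any $m>18R^2/\varepsilon$ gives (1).

Finally, we may append zero outputs, and hidden units with zero output weights, without changing any inner product. This gives (1) for all sufficiently large $K$ and $T$. $\square$

## 5. The proposed proof does not require a larger feature dimension

Mercer's theorem gives a dimension $K$ that depends only on the kernel and the accuracy, whereas Step 1 uses the total size of the grids. Theorem 3.1 makes no claim about this dependence, but our argument recovers it as well.

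**Proposition 5.1.** *Assume the hypotheses of Theorem 3.1, and let $\varepsilon>0$.*

*(a) Suppose that some maps $\phi^{(d)}:\mathcal X_d\to\mathbb R^K$, not necessarily continuous, satisfy*
$$
\Big|g_*\big(f_*^{(d)}(\boldsymbol x),f_*^{(e)}(\boldsymbol x')\big)-\big\langle\phi^{(d)}(\boldsymbol x),\phi^{(e)}(\boldsymbol x')\big\rangle\Big|\le\eta
$$
*for all $d,e,\boldsymbol x,\boldsymbol x'$. Then there are networks with the same number $K$ of outputs that satisfy (1) with $\eta+\varepsilon$ in place of $\varepsilon$.*

*(b) If $\mathcal Y$ is compact, then $K$ in Theorem 3.1 can be chosen to depend only on $g_*$ and $\varepsilon$.*

See Supplement A for the proof. A truncated Mercer expansion is one choice of $\phi^{(d)}$ in (a), so every dimension reached by the original proof is also reached here.

## 6. Comparison

The table compares proofs of approximation by inner products of networks. (Sh): the same network is used for both arguments within a view. (Un): the bound holds uniformly at every point. (1L): one hidden layer suffices. (nM): Mercer's theorem is not used. (nU): no UAT is cited or assumed.

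| | (Sh) | (Un) | (1L) | (nM) | (nU) |
|---|:-:|:-:|:-:|:-:|:-:|
| Okuno et al. (2018) | ✓ | ✓ | ✓ | | |
| Altabaa and Lafferty (2024), symmetric | ✓ | ✓ | ✓ | | |
| Altabaa and Lafferty (2024), asymmetric | | | | ✓ | ✓ |
| **Section 4 (proposed)** | ✓ | ✓ | ✓ | ✓ | ✓ |

All earlier proofs of Theorem 3.1 known to us rest on both Mercer's theorem and the UAT. They are brief once those theorems are granted, so the simplification concerns the complete argument.

One could also substitute elementary arguments for the two theorems separately. That would still require two approximations in several variables: one of the kernel by finitely many continuous features, and another of those features by networks. Section 4 has only one, namely (5), because the features it produces are already finite sums of exponentials.

## 7. Conclusion

We proved that inner products of one-hidden-layer ReLU or sigmoid networks uniformly approximate continuous PD similarities on compact cubes, for any number of views. The proof consists of (i) a matrix square root, (ii) a binomial average, and (iii) a staircase for the exponential function.

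## Supplement A. Proof of Proposition 5.1

(a) In Step 1, take $\boldsymbol v^{(d)}(\boldsymbol z):=\phi^{(d)}(u^{-1}(\boldsymbol z))$. Then (3) holds up to an error of at most $\eta$, and so does its average (4). The bound (5) increases by $\eta$, and Step 3 is unchanged.

(b) Since $\mathcal Y$ is compact, $g_*$ is uniformly continuous. Hence a sufficiently fine finite net $\mathcal Y_0\subset\mathcal Y$, with a nearest-point map $q:\mathcal Y\to\mathcal Y_0$, satisfies
$$
\big|g_*(\boldsymbol y,\boldsymbol y')-g_*(q(\boldsymbol y),q(\boldsymbol y'))\big|\le\varepsilon/2
\qquad(\boldsymbol y,\boldsymbol y'\in\mathcal Y).
$$
Its size $K$ depends only on $g_*$ and $\varepsilon$. As in Step 1, there is a map $\boldsymbol w:\mathcal Y_0\to\mathbb R^K$ with $\langle\boldsymbol w(\boldsymbol y),\boldsymbol w(\boldsymbol y')\rangle=g_*(\boldsymbol y,\boldsymbol y')$ on $\mathcal Y_0^2$. Apply (a) to $\phi^{(d)}:=\boldsymbol w\circ q\circ f_*^{(d)}$, with $\eta=\varepsilon/2$ and with $\varepsilon/2$ in place of $\varepsilon$. $\square$
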